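# Learning the Prior Covariance in Bandits Costs Either Regret or Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaTS algorithm of Basu, Kveton, Zaheer and Szepesvári learns the mean of a Gaussian task prior from $m$ linear bandit tasks with $n$ rounds each. It runs in polynomial time, and its regret bound charges $\tilde O(\sqrt{dmn})$ for learning the mean. Its authors asked whether an efficient extension to an unknown prior covariance exists. We show that no efficient algorithm keeps this price, assuming that sparse parities are hard to learn with noise. For any polynomial number of tasks $m=\Theta(d^C)$, we construct linear bandits with a fixed, explicitly listed action set on which Thompson sampling with the true prior has total regret $o(\sqrt n)$, exact AdaTS has regret $\tilde O(\sqrt{dmn})$, and every polynomial-time agent has regret $\tilde\Omega(m\sqrt n)$. On the same problems, the covariance can be computed exactly from a single task in polynomial time. The prior is thus easy to learn and easy to use, but hard to learn at low regret.

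## 1 Introduction

An agent faces $m$ linear bandit tasks in sequence, each for $n$ rounds. The task parameters are independent draws from a Gaussian *task prior* $\mathcal N(\mu_*,\Sigma_0)$. An agent that knows this prior can run Thompson sampling with it, which we call OracleTS. An agent that does not know it would like to approach the regret of OracleTS as tasks accumulate.

Basu et al. (2021) studied the case where only $\mu_*$ is unknown. Their algorithm, AdaTS, puts a meta-prior on the unknown parameter and samples from the exact posterior of the resulting hierarchical model. Its updates have a closed form, and the term of its regret bound that pays for $\mu_*$ is $\tilde O(\sqrt{dmn})$. Their paper ends by asking about a computationally efficient extension to unknown $\Sigma_0$.

The covariance matters because it tells the agent which rewards can be inferred from others, and so need no exploration. This is most valuable when $\Sigma_0$ has small eigenvalues. The known efficient methods estimate $\Sigma_0$ by forced exploration, and their guarantees either have a worse dependence on $n$ or require the eigenvalues to be bounded away from zero (Section 5).

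We show that the obstacle is computational. The problems that we construct have three properties.

1. **The covariance is easy to learn and to use.** One task of forced exploration identifies it in polynomial time (Proposition 1). OracleTS is efficient and has regret $o(\sqrt n)$ over all tasks together.
2. **The statistical price of learning it is small.** Exact AdaTS has regret $\tilde O(\sqrt{dmn})$.
3. **No efficient agent attains that price.** Under the sparse learning parity with noise (LPN) assumption, every polynomial-time agent has regret $\tilde\Omega(m\sqrt n)$ (Theorem 6).

The number of tasks can be an arbitrarily large power of $d$, so no polynomial in $d$ bounds the gap. The lower bound applies to all efficient agents, including those that never estimate a covariance. It holds on average over a simple meta-prior, whose unknowns are independent random signs.

The main difficulty is that the agent chooses its own data. Every arm is always available, including arms that measure single coordinates of the task parameter. Information can therefore be withheld only by making it expensive.

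A small example shows which information we withhold. Let $p_1,p_2$ be independent standard Gaussian vectors in the plane, and let $\kappa_1,\kappa_2$ be unknown signs. The law of $e=p_2-\kappa_1p_1$ does not depend on the signs. For the direction $v$ orthogonal to $e$,
$$\langle v,\kappa_2p_2\rangle=\kappa_1\kappa_2\,\langle v,p_1\rangle .$$
So an observer who sees $e$, and then sees $p_1$ and $\kappa_2p_2$ only along $v$, learns just the product of the signs. We extend this to products of $k$ signs, and design the arms so that maximizing reward makes the agent look in exactly these directions. An agent with low regret then receives one noisy parity per task.

## 2 Setting

We write $[n]=\{1,\dots,n\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

We use the model of Kveton et al. (2021) and Basu et al. (2021), with the covariance as the unknown. The action set $\mathcal A\subset\mathbb R^d$ consists of $K$ arms in the unit ball. The candidate covariances $\Sigma_\kappa$ are indexed by a *key* $\kappa\in\{\pm1\}^N$, and the meta-prior $Q$ is uniform over keys. The key is drawn once, and $\Sigma_0=\Sigma_\kappa$. The prior mean is known to be zero.

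Task $s\in[m]$ has an independent parameter $\theta_{s,*}\sim\mathcal N(0,\Sigma_0)$. In round $t\in[n]$, the agent pulls any arm $A_{s,t}\in\mathcal A$ and observes $Y_{s,t}=A_{s,t}^\top\theta_{s,*}+\zeta_{s,t}$, with independent standard Gaussian noise. Let $A_{s,*}$ be the optimal arm in task $s$, and let $H_{1:s}$ be the history of the first $s$ tasks. The Bayes regret is
$$R(m,n)=\mathbb E\sum_{s=1}^m\sum_{t=1}^n (A_{s,*}-A_{s,t})^\top\theta_{s,*}.$$
Within one task we drop the index $s$, and write $r(a)=a^\top\theta$ and $\Delta(a)=r(A_*)-r(a)$.

An agent is *efficient* if it is a randomized algorithm with running time polynomial in $d,K,m,n$. It is given $\mathcal A$, $m$, $n$ and an explicit description of the map $\kappa\mapsto\Sigma_\kappa$. Real numbers are represented with polynomially many bits. The rounding errors in our reduction can be made exponentially small, and we ignore them.

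All asymptotics are for $N\to\infty$, with $d,K,m,n$ polynomial in $N$. We put $\Lambda=\log N$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial in $N$. In particular, a centered Gaussian with bounded variance exceeds $\Lambda$ in absolute value with negligible probability.

For $x\subseteq[N]$, let $\chi_\kappa(x)=\prod_{l\in x}\kappa_l$. A *noisy $k$-parity* is a pair $(x,z)$, where $x$ is a uniform $k$-subset of $[N]$, and $z$ equals $\chi_\kappa(x)$ with probability $3/4$ and $-\chi_\kappa(x)$ otherwise.

**Assumption 1 (Sparse LPN).** For every constant $C'$ there is a power of two $k\ge2$ such that the following holds. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing $N^{C'}$ independent noisy $k$-parities of a uniform key from the same number of samples with independent uniform labels.

This problem is also known as planted noisy $k$-XOR (Alekhnovich, 2003). The usual conjecture is that any constant $k>2C'$ works. It is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Bangachev et al. (2024) review its uses.

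## 3 Algorithm

AdaTS is defined for any meta-prior. Let $X_\ell$ be the matrix whose rows are the arms pulled in task $\ell$, and let $\mathbf Y_\ell$ be the vector of their rewards. Before task $s$, AdaTS forms
$$Q_s(\kappa)\propto Q(\kappa)\prod_{\ell<s}\mathcal N\big(\mathbf Y_\ell;\,0,\,X_\ell\Sigma_\kappa X_\ell^\top+I\big),\qquad P_s=\sum_\kappa Q_s(\kappa)\,\mathcal N(0,\Sigma_\kappa).$$
It then runs Thompson sampling with prior $P_s$. We use it without forced exploration. Direct evaluation of these formulas takes a sum over $2^N$ keys. OracleTS uses the prior $\mathcal N(0,\Sigma_\kappa)$ for the true key and is efficient.

Let $\mathcal F_{s,t}$ be the information available before round $t$ of task $s$. For AdaTS this is the history, and for OracleTS it also includes $\kappa$. Our analysis uses one property that both algorithms share: they pull the best arm for a sample $\tilde\theta_{s,t}$, where $\tilde\theta_{s,t}$ and $\theta_{s,*}$ are i.i.d. given $\mathcal F_{s,t}$, and the sample is drawn with fresh randomness.

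### 3.1 Linear Bandit with Hidden Signs

Fix an integer $C\ge2$, and put $m=N^C$ and $M=m^3$. Let $k=2^{L-1}$ be the sparsity that Assumption 1 provides for $M$ samples. Implied constants may depend on $C$ and $k$, and $N$ is sufficiently large.

Draw independent uniform $k$-subsets $x_1,\dots,x_M$ of $[N]$. They are independent of the key and known to the agent. We call $c\in[M]$ a *context* and put $o_c=(\cos(2\pi c/M),\sin(2\pi c/M))$.

**Paths.** Split $[k]$ into $L$ *levels*,
$$I_j=\{i\in[k]: i\text{ is an odd multiple of }2^{j-1}\},\qquad j\in[L].$$
Thus $|I_j|=k/2^j$ for $j<L$, and $I_L=\{k\}$.

For a subspace $W\subseteq\mathbb R^k$, fix an orthonormal basis. Take the vectors whose coordinates in this basis are integers with maximum absolute value $M$, and normalize them. Call the resulting set $\mathcal S(W)$. Radial projection from the boundary of a cube to the sphere is bi-Lipschitz. Hence every unit vector of $W$ is within $O(1/M)$ of $\mathcal S(W)$, and distinct points of $\mathcal S(W)$ are $\Omega(1/M)$ apart.

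A *path* $\pi=(c,v_1,\dots,v_k)$ is built as follows.

- At level $0$, choose a context $c$ and set $W_1=\mathbb R^k$.
- At level $j\in[L]$, choose $v_i\in\mathcal S(W_j)$ for every $i\in I_j$. If $j<L$, a fixed rule, such as Gram–Schmidt, selects a subspace $W_{j+1}\subset W_j$ of dimension $k/2^j$ that is orthogonal to these vectors.

The last subspace $W_L$ is a line. There are $O(M^{2k^2/3})$ paths. The dimension will be $d=2+2k(L+1)N$, and there will be two arms per path and $d$ further arms. Therefore $M\le K\le M^{k^2}$.

**Scales.** Put $\tau=(KM)^3$, $\rho=(KM)^{-2}$, $B=\tau^{4k}$ and
$$\delta_j=\tau^{2^{L+1-j}}/B\quad(0\le j\le L+1),\qquad \delta=\delta_{L+1}=\tau/B,\qquad n=\lfloor\delta^{-2}\Lambda^{-4}\rfloor .$$
These choices give
$$\delta_0=1,\qquad \delta_{j+1}^2=\delta_j/B,\qquad \delta_{j+1}\le\delta_j/\tau,\qquad \sqrt n\le B/(\tau\Lambda^2),\qquad 1/n\le\delta/M. \tag{1}$$

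**Task prior.** Let $\xi\in\mathbb R^2$, $p_1,\dots,p_N\in\mathbb R^k$ and $\omega\in\mathbb R^d$ be independent standard Gaussian vectors. Put $u=(p_1,\kappa_1p_1,\dots,p_N,\kappa_Np_N)$ and
$$\theta=(\xi,\ \delta_1u,\ \dots,\ \delta_{L+1}u)+\omega/n .$$
Let $\Sigma_\kappa$ be the covariance of $\theta$. Then $n^{-2}I\preceq\Sigma_\kappa\preceq2I$, and the key affects only the signs of some off-diagonal entries.

**Arms.** For a context $c$ with $x_c=\{l_1<\dots<l_k\}$, define
$$e_i=p_{l_{i+1}}-\kappa_{l_i}p_{l_i}\quad(i<k),\qquad e_k=p_{l_1},\qquad f=\kappa_{l_k}p_{l_k}.$$
These are linear functions of $u$ whose coefficients do not depend on the key. Let $\alpha=(2k+1)^{-1/2}$. For each path $\pi$ and sign $b\in\{\pm1\}$, the *path arm* $a=(\pi,b)$ has mean reward
$$r(a)=\alpha\Big(\langle o_c,\xi\rangle+\sum_{j=1}^L\delta_j\sum_{i\in I_j}\langle v_i,e_i\rangle+\delta\,b\,\langle v_k,f\rangle\Big)+a^\top\omega/n. \tag{2}$$
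The term with scale $\delta_j$ reads from the block $\delta_ju$ of $\theta$. This defines $a$ as a unit vector that does not depend on the key.

The other $d$ arms, called *probes*, are the standard basis vectors multiplied by $\alpha/2$. Because of them, the action set satisfies the exploration condition of Basu et al. (2021, Assumption 2) with the constant $\eta=1/(8k+4)$. They also make the covariance easy to learn.

**Proposition 1.** An efficient agent can output $\Sigma_0$ exactly, with probability $1-o(1)$, after at most $n^{1/2+1/(3k)}$ rounds of the first task.

The proof is in Appendix A. This exploration uses a vanishing fraction of one task. However, its regret is far larger than $m\sqrt n$.

## 4 Regret Bounds

We first prove a general upper bound for AdaTS and OracleTS. Then we apply it to the construction and state the lower bound. We write $I(\cdot\,;\cdot)$ for mutual information.

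### 4.1 Generic Regret Bound

Suppose that the arms are partitioned into *groups* of size at most two. The *margin* $\gamma(\theta)$ is the smallest gap of an arm outside the group of the optimal arm. The next lemma covers problems where the optimal group is cheap to find within a task, and the key predicts the better arm of that group.

**Lemma 2.** Let $0\prec\Sigma_\kappa\preceq2I$ for all keys. Suppose that the following hold for some $\Gamma\ge1$ and $\beta\ge0$.

1. $\mathbb P(\gamma(\theta)\le x)\le\Gamma x$ for all $x\ge n^{-1/2}$.
2. Except with negligible probability, the mean rewards within each group differ by at most $n^{-1/2}$.
3. The key designates one arm of each group, and the optimal arm is designated with probability at least $1-\beta$.

Then the regret of AdaTS satisfies
$$R(m,n)\le\underbrace{6\Lambda\sqrt{mn\,I(\kappa;H_{1:m})}}_{\text{Learning of }\Sigma_0}+\,m\underbrace{O\big(K\Gamma\Lambda^3+\beta\sqrt n\big)}_{\text{Per-task regret}} .$$
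The regret of OracleTS satisfies the same bound without the first term.

*Proof.* All gaps have polynomially bounded second moments. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly to the regret, and we omit these contributions.

*Step 1: pulls outside the optimal group.* Fix a task. Let $T_t(a)$ be the number of pulls of arm $a$ in this task before round $t$. Let $\hat r_t(a)$ be their average reward, or zero if there were none. Put $w_t(a)=\Lambda/\sqrt{\max\{T_t(a),1\}}$.

Except with negligible probability, $|a^\top\theta-\hat r_t(a)|\le w_t(a)$ for all $a$. The same holds for $\tilde\theta_t$, which has the same conditional law. When both hold,
$$(A_*-A_t)^\top\theta+(A_t-A_*)^\top\tilde\theta_t\le4\max\{w_t(A_t),w_t(A_*)\}.$$
Let $O_t$ be the event that $A_t$ and $A_*$ are in different groups. On $O_t$, the two terms on the left are at least $\gamma(\theta)$ and $\gamma(\tilde\theta_t)$, respectively. Hence
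$$\Delta(A_t)\mathbf 1\{O_t\}\le4w_t(A_t)\mathbf 1\{\gamma(\theta)\le4w_t(A_t)\}+4w_t(A_*)\mathbf 1\{\gamma(\tilde\theta_t)\le4w_t(A_*)\}.$$
Exchanging $\theta$ and $\tilde\theta_t$ shows that the two terms on the right have equal expectations.

Each arm is pulled at most once at each value of its counter. Writing $w^{(T)}=\Lambda/\sqrt{\max\{T,1\}}$ and using condition 1, we get
$$\mathbb E\sum_t\Delta(A_t)\mathbf 1\{O_t\}\le2K\sum_{T=0}^{n-1}4w^{(T)}\,\mathbb P\big(\gamma(\theta)\le4w^{(T)}\big)=O(K\Gamma\Lambda^3). \tag{3}$$
On $O_t$, either $\Delta(A_t)\ge n^{-1/2}$ or $\gamma(\theta)\le n^{-1/2}$. So (3) and condition 1 also give
$$n^{-1/2}\sum_t\mathbb P(O_t)=O(K\Gamma\Lambda^3). \tag{4}$$

*Step 2: pulls of the wrong arm in the optimal group.* Fix a round and condition on $\mathcal F_{s,t}$. Let $q_a=\mathbb P(A_*=a)=\mathbb P(A_t=a)$. For a group $g=\{g^+,g^-\}$, put
$$F_g(a)=q_{g^-}\mathbf 1\{a=g^+\}-q_{g^+}\mathbf 1\{a=g^-\}.$$
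The regret that remains to be bounded is $\sum_g\mathbb E[F_g(A_*)(r(g^+)-r(g^-))]$. Each product inside the expectation is nonnegative.

Let $\psi(x)=\Lambda(2\Phi(x/\Lambda)-1)$, where $\Phi$ is the standard normal distribution function. Then $0\le\psi'\le1$ everywhere, and $\psi'\ge1/3$ on $[-\Lambda,\Lambda]$. All mean rewards lie in this interval except with negligible probability. So, with $D_g=\psi(r(g^+))-\psi(r(g^-))$, the regret is at most $3\sum_g\mathbb E[F_g(A_*)D_g]$.

Draw $A'$ from the conditional law of $A_*$ given $\kappa$, with fresh randomness. We bound the sum with $A'$ in place of $A_*$, and then bound the error of this replacement.

The variable $F_g(A')$ has mean zero and variance $q_{g^+}q_{g^-}(q_{g^+}+q_{g^-})$. It is independent of $D_g$ given $\kappa$. Put $G_a=\mathbb E[\psi(r(a))\mid\kappa]$. Two applications of Cauchy–Schwarz give
$$\sum_g\mathbb E[F_g(A')D_g]\le\Big(\sum_gq_{g^+}q_{g^-}\operatorname{Var}(G_{g^+}-G_{g^-})\Big)^{1/2}\le\Big(2\sum_aq_a\operatorname{Var}G_a\Big)^{1/2}.$$
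Add independent $\mathcal N(0,\Lambda^2-1)$ noise to the reward of arm $a$ and take the sign. Given $\kappa$, this sign has mean $G_a/\Lambda$. Let $I_{s,t}$ be the mutual information between $\kappa$ and $(A_t,Y_t)$ under the current conditioning. By data processing and Pinsker's inequality,
$$I_{s,t}\ge\sum_aq_a\operatorname{Var}(G_a)/(2\Lambda^2).$$
Therefore $\sum_g\mathbb E[F_g(A')D_g]\le2\Lambda\sqrt{I_{s,t}}$.

For the replacement error, condition 2 gives
$$\sum_g|F_g(A_*)-F_g(A')|\,|D_g|\le2n^{-1/2}\mathbf 1\{A'\ne A_*\}.$$
Let $\hat A$ be the designated arm in the group of $A_t$. The pairs $(\hat A,A_*)$ and $(\hat A,A')$ have the same law, so $\mathbb P(A'\ne A_*)\le2\mathbb P(\hat A\ne A_*)$. We now remove the conditioning. By condition 3, the regret of this step in the given round is at most
$$6\Lambda\,\mathbb E\sqrt{I_{s,t}}+12n^{-1/2}\big(\mathbb P(O_t)+\beta\big).$$

*Step 3: summation.* For AdaTS, the chain rule gives $\sum_{s,t}\mathbb EI_{s,t}=I(\kappa;H_{1:m})$. For OracleTS, $I_{s,t}=0$. The claim follows from Cauchy–Schwarz, (3) and (4). ∎

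### 4.2 Linear Bandit with Hidden Signs

The scales in (2) decrease so quickly that the best path is usually found one level at a time. We define the *greedy path* $\pi^*$ accordingly. Its context $c^*$ maximizes $\langle o_c,\xi\rangle$, and is uniform on $[M]$. At level $j$, let $\Pi_j$ be the orthogonal projection onto its subspace $W_j$. For $i\in I_j$, put
$$y_i=\Pi_je_i,\qquad v_i^*=\operatorname*{arg\,max}_{v\in\mathcal S(W_j)}\langle v,y_i\rangle ,$$
where $e_i$ belongs to context $c^*$.

We call $V=(\xi,y_1,\dots,y_k)$ the *view* of the task, and $\chi=\chi_\kappa(x_{c^*})$ its *parity*. The view determines the greedy path, but says almost nothing about the key.

**Lemma 3.** Let $\sigma_j^2=2^{2-j}$ for $j<L$, and $\sigma_L^2=1/k$. Let $\nu$ be the law of a view generated by drawing $\xi\sim\mathcal N(0,I_2)$ and then, level by level, independent $y_i\sim\mathcal N(0,\sigma_j^2\Pi_j)$ for $i\in I_j$. For every key and all subsets $x_1,\dots,x_M$, the law of $V$ is within $O(1/M)$ of $\nu$ in total variation.

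An arm *leaves at level $j\in\{0,\dots,L\}$* if its path first differs from $\pi^*$ at that level. Probes leave at level $0$. We define the *truncated reward* $\bar r(a)$ as follows.

- For a probe, keep only the part of its mean that involves $\xi$.
- For a path arm that leaves at level $j$, keep the terms of levels $0,\dots,j$ in (2).
- For $(\pi^*,b)$, keep the terms of levels $0,\dots,L$ and add $\alpha\delta\,b\,\chi\|y_k\|$.

In every retained term, $\langle v_i,e_i\rangle=\langle v_i,y_i\rangle$. So $\bar r$ is a function of the view and the parity. The next lemma shows that any information beyond these two is paid for in regret.

**Lemma 4.** For every key and all subsets, there is an event $\mathcal E$ of probability $1-O(1/M)$, determined by $(\xi,p_1,\dots,p_N,\omega)$, on which the following hold.

1. If $a$ leaves at level $j$, then $\Delta(a)=\Omega(\rho\delta_j)$ and $|r(a)-\bar r(a)|=O(\Lambda\delta_{j+1})$.
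2. If $a=(\pi^*,b)$, then $|r(a)-\bar r(a)|=O(\Lambda\delta/M)$.

Since $\delta_{j+1}^2=\delta_j/B$, it follows that on $\mathcal E$ every arm satisfies
$$\big(r(a)-\bar r(a)\big)^2\le O\Big(\frac{\Lambda^2}{\rho B}\Big)\Delta(a)+O\Big(\frac{\Lambda^2\delta^2}{M^2}\Big). \tag{5}$$

For the upper bounds, we group the two arms of each path and leave each probe alone. The key designates the arm $(\pi,\chi_\kappa(x_c))$ of a path with context $c$.

**Lemma 5.** The conditions of Lemma 2 hold with $\Gamma=O(K^2M/\delta_L)$ and $\beta=O(\Lambda/M)$.

Lemmas 3 to 5 are proved in Appendix B, along with our main result.

**Theorem 6 (Linear bandit).** Suppose that Assumption 1 holds, and fix any integer $C\ge2$. The problems of Section 3.1 have $m=\Theta(d^C)$ tasks, and $K$ and $n$ are polynomial in $d$. On these problems,
$$
\begin{aligned}
R(m,n)&=o(\sqrt n)&&\text{for OracleTS},\\
R(m,n)&=O\big(\sqrt{dmn}\,\log d\big)&&\text{for AdaTS},\\
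R(m,n)&=\Omega\big(m\sqrt n/\log^2d\big)&&\text{for every efficient agent}.
\end{aligned}
$$
The two upper bounds are unconditional and hold for all subsets $x_1,\dots,x_M$. The lower bound holds in expectation over the subsets.

Running an elimination algorithm separately in each task is efficient and has regret $\tilde O(m\sqrt{dn})$ (Lattimore and Szepesvári, 2020, Chapter 22). So on these problems, no efficient agent improves on the dependence on $m$ and $n$ that is available without any transfer.

This also explains the choice of benchmark. The per-task term in Theorem 5 of Basu et al. (2021) is the worst-case bound $\tilde O(\sqrt{dn})$, which can be met here without learning anything. We therefore measure the price of an unknown covariance against the actual regret of OracleTS. Even a very weak guarantee of this kind is impossible.

**Corollary 7.** Under Assumption 1, there are no constants $p>0$ and $\varepsilon\in(0,1)$ for which an efficient agent satisfies
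$$R(m,n)\le\big(d\log(Kmn)\big)^p\Big(R_{\mathrm{OracleTS}}(m,n)+m^{1-\varepsilon}\sqrt n+m\,n^{1/2-\varepsilon}\Big)$$
on all problems with $n^{-2}I\preceq\Sigma_0\preceq2I$ and exploration constant $\eta\ge1/d$.

*Proof.* Apply Theorem 6 with $C\ge(p+1)/\varepsilon$. Since $n\ge m$, the right-hand side is $\tilde O(m\sqrt n/d)$, which contradicts the lower bound. ∎

## 5 Related Work

The closest positive result is due to Peleg et al. (2022), who learn both the mean and the covariance efficiently. Their excess regret is $\tilde O(d^{3/2}\sqrt m)$ times the per-task regret of the oracle, plus the cost of $\tilde O(d^3)$ initial tasks and of forced exploration in every task. They assume a known lower bound on the eigenvalues of $\Sigma_0$, and action sets that are balls or suitably distributed random samples. Corollary 7 shows that such a guarantee cannot be extended to general action sets with only polylogarithmic dependence on the smallest eigenvalue.

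Bastani et al. (2022) and Simchowitz et al. (2021) also estimate the prior by forced exploration, with a higher power of $n$ in their bounds. Kveton et al. (2021), Basu et al. (2021) and Hong et al. (2022) analyze Gaussian hierarchies with known $\Sigma_0$. Duong et al. (2026) give efficient algorithms for tasks that share a subspace. Their benchmark is a worst-case rate in that subspace, so there is no conflict with our result.

Computational barriers are known in reinforcement learning with linear value functions (Kane et al., 2022), in block MDPs under a variant of LPN (Golowich et al., 2024), and in robust bandits (Kosoy and Pathak, 2026). They are also known for Gaussian estimation when an external mechanism coarsens or censors the data (Fotakis et al., 2021; Verchand et al., 2026). In our problems there are no states, all arms can be enumerated, and every coordinate can be measured at will. To our knowledge, Theorem 6 is the first computational lower bound on the regret of learning a Gaussian task prior.

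Several of our tools are borrowed. Lemma 2 combines the confidence-set argument of Russo and Van Roy (2014) with the information ratio of Russo and Van Roy (2016). Its separation of meta-learning from per-task regret follows Basu et al. (2021). Integrating over small margins is familiar from logarithmic Bayes regret bounds (Lai, 1987; Atsidakou et al., 2023). Our scales obey a recursion like that of the grids in batched bandits (Perchet et al., 2016). Random $k$-XOR was used for hardness of learning by Daniely (2016). The conversion of noisy bits into Gaussian observations follows Ma and Wu (2015) and Brennan et al. (2018).

## 6 Conclusions

Under sparse LPN, the low price that AdaTS pays for an unknown prior mean cannot be extended efficiently to an unknown covariance. The failure is purely computational, because exact AdaTS still pays only $\tilde O(\sqrt{dmn})$ on our problems. The observations that an agent can afford are as hard to exploit as noisy parities, and the observations that are easy to exploit cost too much regret.

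The result is asymptotic and leaves three questions open. First, the horizon is a large polynomial, $n=m^{O(k^3)}$, so we do not exclude an efficient price of $d^{C_\varepsilon}n^{1/2+\varepsilon}\sqrt m$ for every $\varepsilon>0$. Second, our problems have more arms than tasks, so a price of $\mathrm{poly}(K)\sqrt{mn}$ may still be attainable in $K$-armed bandits. Third, we do not know whether a rotation-invariant meta-prior, such as the inverse Wishart, is also hard.

## A Algorithm Details

*Proof of Proposition 1.* For each $l\in[N]$, take the two probes that read the first coordinates of $\delta_1p_l$ and $\delta_1\kappa_lp_l$. Pull each of them $BN^6$ times, and divide its average reward by $\alpha\delta_1/2$.

By (1), $\delta_1^2=1/B$ and $1/(n\delta_1)\le1/M$. So these averages estimate $p_l(1)$ and $\kappa_lp_l(1)$ with Gaussian errors of standard deviation $O(N^{-3})$. With probability $1-O(1/N)$, all errors are smaller than $N^{-2}$ and all $|p_l(1)|$ are larger than $N^{-2}$. The product of the two estimates then has sign $\kappa_l$ for every $l$.

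The number of pulls is $2N^7B\le\tau^{4k+1}$. This is at most $n^{1/2+1/(3k)}$, because $n=\tau^{8k-2-o(1)}$ and $k\ge2$. ∎

## B Proofs for Section 4.2: Linear Bandit with Hidden Signs

### B.1 Preliminaries

Fix the key and the subsets, and condition on $\xi$. Write $x_{c^*}=\{l_1<\dots<l_k\}$. Define signs by $\phi_1=1$ and $\phi_{i+1}=\phi_i\kappa_{l_i}$, and put $g_i=\phi_ip_{l_i}$. The vectors $g_1,\dots,g_k$ are independent standard Gaussians, and
$$e_i=\phi_{i+1}(g_{i+1}-g_i)\quad(i<k),\qquad e_k=g_1,\qquad f=\chi g_k=\chi\Big(e_k+\sum_{i<k}\phi_{i+1}e_i\Big). \tag{6}$$

Suppose that $i\in I_{j'}$ with $j'<j$. Then $W_j\subset W_{j'}$ and $W_j$ is orthogonal to $v_i^*$. Moreover, $v_i^*$ is the point of $\mathcal S(W_{j'})$ nearest to $y_i/\|y_i\|$. Hence
$$\Pi_je_i=\Pi_j\big(y_i-\|y_i\|v_i^*\big),\qquad\|\Pi_je_i\|=O(\|y_i\|/M). \tag{7}$$

Let $\mathcal E_0$ be the event that $\|\xi\|$, all $\|p_l\|$, and all $|a^\top\omega|$ for $a\in\mathcal A$ are at most $\Lambda$. Unconditionally, its complement has negligible probability. On $\mathcal E_0$, the term of scale $\delta_j$ in (2) is $O(\Lambda\delta_j)$ for every path arm. The term $a^\top\omega/n$ is at most $\Lambda\delta/M$ in absolute value, by (1).

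### B.2 Proof of Lemma 3

Fix a level $j$, and split $[k]$ into consecutive blocks of length $2^{j-1}$. The indices in $I_1\cup\dots\cup I_{j-1}$ are exactly those $i$ for which $i$ and $i+1$ lie in the same block. By (6), the vectors $e_i$ of the earlier levels are therefore, up to sign, the successive differences of the $g_i$ within blocks.

The block averages of the $g_i$ are independent of these differences and of each other. Each has covariance $2^{1-j}I$. Every $g_i$ equals its block average plus a combination of within-block differences, with coefficients at most one in absolute value.

If $j<L$, each $i\in I_j$ joins two adjacent blocks, and different indices in $I_j$ join disjoint pairs of blocks. If $j=L$, there is a single block and $e_k=g_1$. In both cases,
$$e_i=\sigma_j\omega_i+\sum_{i'\in I_1\cup\dots\cup I_{j-1}}\lambda_{ii'}e_{i'}\qquad(i\in I_j),$$
where $|\lambda_{ii'}|\le1$, and the $\omega_i$ are standard Gaussian vectors that are independent of each other and of the earlier levels.

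Apply $\Pi_j$ and use (7). Given the earlier part of the view, the vectors $y_i$ for $i\in I_j$ are independent, with
$$y_i\sim\mathcal N(\mu_i,\sigma_j^2\Pi_j),\qquad\mu_i\in W_j,\qquad\|\mu_i\|=O\big(\max_{i'}\|y_{i'}\|/M\big), \tag{8}$$
where $i'$ ranges over the earlier levels.

The law $\nu$ is the same with $\mu_i=0$. Since $\mathbb E\|y_{i'}\|^2\le2k$, the chain rule bounds the relative entropy of the law of $V$ with respect to $\nu$ by $O(1/M^2)$. Pinsker's inequality completes the proof. ∎

### B.3 Proof of Lemma 4

The *score* of a choice at level $0$ is $\langle o_c,\xi\rangle$. The score of a choice at level $j\ge1$, following the greedy choices at earlier levels, is $\sum_{i\in I_j}\langle v_i,y_i\rangle$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that, at every level, the greedy choice beats all other choices by at least $\rho$ in score.

Distinct vectors $o_c$, and distinct points of $\mathcal S(W_j)$, are $\Omega(1/M)$ apart. By (8), the difference of two scores is therefore Gaussian with standard deviation $\Omega(1/M)$, given the earlier levels. Each level has at most $K$ choices. A union bound gives
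$$\mathbb P(\mathcal E^c)=O(K^2M\rho)=O(1/M).$$

Assume that $\mathcal E$ holds. If a path arm leaves at level $j$, the terms dropped in $\bar r$ sum to $O(\Lambda\delta_{j+1})$. Comparison with either arm of the greedy path gives
$$\Delta(a)\ge\alpha\rho\delta_j-O(\Lambda\delta_{j+1})=\Omega(\rho\delta_j),$$
because $\delta_{j+1}\le\delta_j/\tau$ and $\rho\tau=KM$.

For a probe, the dropped part is $O(\Lambda\delta_1)$. The same comparison, which only needs $\mathcal E_0$, gives
$$\Delta(a)\ge\alpha\big(\cos(\pi/M)-\tfrac12\big)\|\xi\|-O(\Lambda\delta_1). \tag{9}$$
The margin at level $0$ implies $\|\xi\|\ge\rho/2$, so this gap is $\Omega(\rho)$. This proves the first claim.

Since $W_L$ is a line, $v_k^*=y_k/\|y_k\|$. By (6) and (7),
$$\langle v_k^*,f\rangle=\chi\|y_k\|+O(\Lambda/M).$$
Together with the bound on $a^\top\omega/n$, this proves the second claim. ∎

### B.4 Proof of Lemma 5

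*Condition 1.* Fix the key. Take two arms in different groups, at least one of which is a path arm. The difference of their mean rewards is a centered Gaussian. We claim that its standard deviation is $\Omega(\delta_L/M)$.

If one arm is a probe, or if the contexts differ, the coefficients of $\xi$ differ by $\Omega(1/M)$. The claim follows because $\xi$ is independent of the other variables.

Otherwise the two paths first differ at some level $j\in[L]$. The vectors $e_i$ for $i\in I_j$ are independent, with covariance at least $I$. So level $j$ contributes a term with standard deviation $\Omega(\delta_j/M)$. All remaining terms together have standard deviation $O(\delta_{j+1})=o(\delta_j/M)$. The claim follows from the triangle inequality in $L^2$.

By a union bound, the probability that a path arm is optimal and $\gamma(\theta)\le x$ is $O(K^2Mx/\delta_L)$. By (9), a probe can be optimal on $\mathcal E_0$ only if $\|\xi\|=O(\Lambda\delta_1)$. So a probe is optimal with probability $O(\Lambda^2/B)$, which is at most $n^{-1/2}\le x$ by (1).

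*Condition 2.* On $\mathcal E_0$, the two arms of a path differ in mean by $O(\Lambda\delta)=O(n^{-1/2}/\Lambda)$.

*Condition 3.* On $\mathcal E$, Lemma 4 shows that the optimal arm lies on the greedy path. It also shows that its sign is $\chi$, unless $\|y_k\|=O(\Lambda/M)$. By (8), $y_k$ is conditionally a one-dimensional Gaussian with variance $1/k$. So this exception has probability $O(\Lambda/M)$. ∎

### B.5 Proof of Theorem 6

**Upper bounds.** We have $1/\delta_L=1/(\tau\delta)=O(\Lambda^2\sqrt n/\tau)$. By Lemma 5, the per-task term in Lemma 2 is
$$O\Big(\frac{K^3M\Lambda^5}{\tau}\sqrt n+\frac{\Lambda}{M}\sqrt n\Big)=O\Big(\frac{\Lambda\sqrt n}{M}\Big).$$
Since $M=m^3$, its sum over tasks is $o(\sqrt n)$. Finally, $I(\kappa;H_{1:m})\le N\log2$ and $d=\Theta(N)$. This gives both upper bounds.

**Lower bound.** Fix an efficient agent, and let $R$ be its regret averaged over the subsets. It suffices to consider those $N$ for which $R\le m\sqrt n$.

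*Step 1: passing to an ideal environment.* In the *ideal environment*, the views of the tasks are drawn independently from $\nu$, and the reward of arm $a$ is $\bar r(a)$ plus standard Gaussian noise. Its rewards depend on the key only through the parities $\chi_1,\dots,\chi_m$ of the tasks.

We claim that the joint law of the subsets, key, views and history differs between the real and ideal environments by $o(1)$ in total variation. We move from one to the other by three changes.

First, replace $r$ by $\bar r$ in those tasks where $\mathcal E$ holds. By the chain rule, the relative entropy of the real law with respect to the new law is
$$\frac12\,\mathbb E\sum_{s,t}\mathbf 1\{\mathcal E_s\}\big(r_s(A_{s,t})-\bar r_s(A_{s,t})\big)^2,$$
where the expectation is in the real environment. By (5), (1) and $R\le m\sqrt n$, this is at most
$$O\Big(\frac{\Lambda^2R}{\rho B}+\frac{mn\Lambda^2\delta^2}{M^2}\Big)=O\Big(\frac m{KM}+\frac m{M^2}\Big)=o(1).$$
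By Pinsker's inequality, the total variation distance is also $o(1)$.

Second, replace $r$ by $\bar r$ in the remaining tasks. By Lemma 4, this changes the law by $O(m/M)$. Third, draw the views from $\nu$. By Lemma 3, this changes the law by $O(m/M)$. The claim follows.

*Step 2: low regret requires predicting parities.* Let $b_{s,t}$ be the sign of the pulled arm if it lies on the greedy path of task $s$, and zero otherwise. Define
$$J_s=\mathbf 1\{\|y_{s,k}\|\ge1\}\cdot\frac1n\sum_{t=1}^nb_{s,t}\in[-1,1].$$

Suppose that $\mathcal E_s$ holds and $\|y_{s,k}\|\ge1$. By Lemma 4, every arm other than $(\pi_s^*,\chi_s)$ then has gap at least $\alpha\delta$. The agent pulls such arms at least $n(1-\chi_sJ_s)/2$ times. Thus, in the real environment,
$$R\ge\frac{\alpha\delta n}2\sum_{s=1}^m\Big(\mathbb P(\|y_{s,k}\|\ge1)-\mathbb E[\chi_sJ_s]-O(1/M)\Big).$$
Under $\nu$, the probability that $\|y_k\|\ge1$ is the positive constant $2\Phi(-\sqrt k)$. By Step 1,
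$$R\ge\frac{\alpha\delta nm}2\Big(2\Phi(-\sqrt k)-\bar J-o(1)\Big),\qquad\bar J=\frac1m\sum_{s=1}^m\mathbb E_{\mathrm{ideal}}[\chi_sJ_s]. \tag{10}$$
It remains to show that $\bar J=o(1)$.

*Step 3: simulating an ideal task from one noisy parity.* Given the view, only the two arms of the greedy path depend on $\chi$. Their means are $r_0+b\chi h$, where $r_0$ and $h=\alpha\delta\|y_k\|$ are known.

It suffices to generate $2n$ independent variables $X_{b,T}\sim\mathcal N(\chi h,1)$ in advance. We then answer the $T$-th pull of $(\pi^*,b)$ with $r_0+bX_{b,T}$. The component of $X$ orthogonal to the all-ones vector does not depend on $\chi$. So it suffices to generate one variable $Z\sim\mathcal N(\chi h',1)$, where $h'=h\sqrt{2n}$. Except with negligible probability, $\|y_k\|\le\Lambda$, and then $h'\le1/\Lambda$.

The law of $|Z|$ does not depend on $\chi$, and
$$\mathbb E\big[\operatorname{sign}Z\,\big|\,|Z|\big]=\chi\tanh(h'|Z|).$$
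Suppose that we hold a noisy label $z$ with $\mathbb Ez=\chi/2$. Draw $|Z|$ from its law. Let the sign of $Z$ be $z$ times a fresh random sign with mean $\min\{2\tanh(h'|Z|),1\}$. The conditional law of the sign is exactly right whenever $|Z|\le\Lambda/2$. Hence the simulated task is within negligible total variation distance of the ideal one.

Without any label, we can instead draw $Z\sim\mathcal N(0,1)$. The simulated task is then within $O(1/\Lambda)$ of the ideal one.

*Step 4: the distinguisher.* Given samples $(x_c,z_c)_{c\in[M]}$, proceed as follows.

1. Build the action set from $x_1,\dots,x_M$.
2. Draw $s$ uniformly from $[m]$. Draw $s$ independent views from $\nu$, and let $c_1,\dots,c_s$ be their contexts. If two contexts coincide, accept with probability $1/2$ and stop.
3. Run the agent on tasks $1,\dots,s-1$, simulating task $\ell$ from the label $z_{c_\ell}$ as in Step 3.
4. Run it on task $s$, simulated without a label, and compute $J_s$.
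5. Accept with probability $(1+z_{c_s}J_s)/2$.

This takes time polynomial in $N$. Two contexts coincide with probability at most $m^2/M=o(1)$. When they are distinct, each label is used at most once, and $z_{c_s}$ is not used in computing $J_s$.

If the labels are uniform, the acceptance probability is exactly $1/2$.

If the labels are noisy parities, their noises are independent. By Step 3, the simulation is then within $o(1)$ of the first $s$ tasks of the ideal environment, jointly with the key. The noise in $z_{c_s}$ is independent of $(\chi_s,J_s)$ and has mean $1/2$. So the acceptance probability is $1/2+\bar J/4+o(1)$.

Assumption 1 now gives $\bar J=o(1)$. Substituting this into (10), and using $\delta n=(1-o(1))\sqrt n/\Lambda^2$, we obtain
$$R=\Omega\big(m\sqrt n/\log^2d\big).\qquad∎$$
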